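\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[sc,osf]{mathpazo}
\usepackage[height=8.5in,width=6.2in,letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\re}{Re}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\tfrac12}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Rc}{\mathcal{R}}
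\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Uc}{\mathcal{U}}

\begin{document}
\title{On the S-divergence barycenter:\\ a complexity threshold at five matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper takes up a comparison made by Sra in ``\emph{On the matrix square root via geometric optimization}'' (arXiv:1507.08366). There the square root is computed as the S-divergence barycenter of two matrices, by a first-order fixed-point iteration that loses to Newton's method. We determine the numbers $m$ of matrices for which this iteration can be beaten. We fix $m$, take equal weights and spectra in $[1,\kappa]$, and count matrix products and inversions in exact arithmetic, uniformly in the dimension. The iteration reaches relative error $\eps$ in $O(\sqrt\kappa\log(1/\eps))$ steps. For $m\ge5$ we prove that no algorithm built from matrix arithmetic improves on this by more than a constant factor, even if its scalar coefficients depend arbitrarily on the input; the hard inputs have very large dimension. In contrast, the factor $\sqrt\kappa$ can be replaced by a power of $\log\kappa$ for $m=3$, and by $\kappa^{1/2-c}$ with a small $c>0$ for $m=4$. In this model, therefore, \emph{the first-order iteration has optimal order exactly when there are at least five matrices}.
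\end{abstract}

\section{Introduction}
Averages of positive definite matrices are needed in many applications, and they are often defined by geodesically convex optimization problems. One of them is the barycenter for the \emph{S-divergence}~\cite{chebbi,cherian,ssdiv}. The barycenter of $A$ and $I$ is $A^{1/2}$. Sra~\cite{sra} used this fact to derive a first-order iteration for the square root, which had also been studied by Ando~\cite{ando}. He found it much better than Euclidean gradient descent, but clearly worse than the scaled Newton method.

The same iteration computes the barycenter of any number of matrices. Is there always a much faster method? We answer this question for the following class of algorithms.

A \emph{program} keeps a list of matrices, initially $I,A_1,\dots,A_m$. A matrix is \emph{available} if it is a complex linear combination of entries of the list and their adjoints. One \emph{operation} appends to the list the product of two available matrices, or the inverse of one. The output is an available matrix. The coefficients are part of the program, arithmetic is exact, and the \emph{length} of the program is its number of operations.

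Call a tuple $A=(A_1,\dots,A_m)$ of Hermitian matrices \emph{$\kappa$-bounded} if $I\preceq A_i\preceq\kappa I$ for all $i$. Write $M=M(A)$ for its barycenter with equal weights. A program is \emph{$\eps$-accurate} on $A$ if its inverses exist and its output $X$ satisfies $\norm{M^{-1/2}XM^{-1/2}-I}\le\eps$ in the operator norm. Let $N_m(\kappa,\eps)$ be the least length of a program that is $\eps$-accurate on all $\kappa$-bounded $m$-tuples of all dimensions.

\begin{theorem}\label{thm:main}
Fix $m\ge2$. Let $\kappa\ge16$ and $0<\eps\le1/16$. The constants below depend only on $m$.
\begin{enumerate}
\item[(i)] The fixed-point iteration~\eqref{eq:iter} is $\eps$-accurate after $\lceil5\sqrt\kappa\log(8/\eps)\rceil$ steps, each of $m+1$ operations.
\item[(ii)] If $m\ge5$, then $N_m(\kappa,\eps)\ge\lfloor c\sqrt\kappa\log(1/\eps)\rfloor$ for some $c>0$. Moreover, there is a single $\kappa$-bounded tuple on which no shorter program is $\eps$-accurate.
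\item[(iii)] $N_3(\kappa,\eps)=O(\log^5\kappa+\log\kappa\,\log(1/\eps))$.
\item[(iv)] $N_4(\kappa,\eps)=O(\kappa^{1/2-c}\log(1/\eps))$ for some $c>0$.
\end{enumerate}
\end{theorem}

The theorem carries two messages.
\begin{list}{$\blacktriangleright$}{\leftmargin=1em}
\item From five matrices on, the plain first-order iteration has the best possible order, jointly in $\kappa$ and $\eps$. One input defeats all short programs at once. Hence line searches, momentum, quasi-Newton coefficients, branching and randomness do not help, however the scalars are computed.
\item For three and four matrices the iteration can be beaten, although it needs order $\sqrt\kappa$ steps there too (Example~\ref{eg}). The cost is decided by an algebraic feature of the optimality condition, which the convergence rate does not reveal.
\end{list}

That feature is easy to describe. After a Cayley transform, the optimality condition says that $m$ Hermitian contractions sum to zero. The iteration is slow when these contractions are close to \emph{reflections}, that is, Hermitian unitaries. Three reflections with sum zero are rigid. Four are described by three anticommuting matrices. Five can encode two arbitrary unitaries, and with them a random walk on a free group.

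The lower bound concerns dimension-free guarantees. For a fixed program the hard inputs have dimension exponential in its length, and we give no bound on the dimension of the single hard input. Algorithms that manipulate individual entries of the matrices are outside the model.

\subsection{Summary of existing methods and bounds}
\begin{enumerate}
\item \textbf{Two matrices}: The barycenter is the geometric mean. Newton-like iterations compute it in $O(\log\kappa+\log\log(1/\eps))$ operations, and scaling reduces this further~\cite{higham,iannazzo}.
\item \textbf{Fixed-point methods}: The iteration for $m$ matrices appears in~\cite{chebbi,cherian}. Contraction in the Thompson metric is developed in~\cite{sraHo}, and for the square root~\cite{sra} obtains a factor $1-\Theta(1/\kappa)$. Weber and Sra~\cite{weber} treat the iteration as a convex-concave procedure. We know of no earlier global bound of order $\sqrt\kappa$ for general $m$.
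\item \textbf{Oracle lower bounds}: Hamilton and Moitra~\cite{hamilton} and Criscitiello and Boumal~\cite{cris} show that negative curvature obstructs acceleration, for noisy and exact oracles respectively. Here the objective is explicit and the algorithm holds all the data. Our perturbation argument is nevertheless a relative of the resisting oracles of~\cite{ny}.
\item \textbf{Noncommutative circuits}: Lemma~\ref{lem:see} is a variant of Nisan's rank method~\cite{nisan}; see~\cite{hw} for circuits with inverses and~\cite{raz,shastri} for some recent bounds. Those works concern exact computation of polynomials or rational functions.
\item \textbf{Sums of projections}: The distinction between three, four and five subspaces is classical in representation theory~\cite{gp}. For projections with scalar sum it is studied in~\cite{krs}. This distinction suggested our theorem, although the proofs use no classification results.
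\end{enumerate}

Throughout, $\avg$ is the average over $i=1,\dots,m$. Linear maps on matrices carry the norm induced by the operator norm. We use repeatedly that a completely positive map $\Phi$ has norm $\norm{\Phi(I)}$. The letters $c,C$ denote positive constants that depend at most on $m$ and may change from line to line.

\section{Geometric Optimization}
The barycenter $M(A)$ solves
\[
\min_{X\succ0}\ \sum_{i=1}^m\delta_S^2(X,A_i),\qquad
\delta_S^2(X,Y):=\log\det\left(\tfrac{X+Y}2\right)-\half\log\det(XY).
\]
It is the unique positive definite solution~\cite{chebbi,ssdiv} of
\begin{equation}\label{eq:opt}
X^{-1}=2\avg\,(X+A_i)^{-1}.
\end{equation}
In particular, $M$ commutes with congruences and direct sums. Put
\begin{equation}\label{eq:cayley}
B_i=M^{-1/2}A_iM^{-1/2},\qquad S_i=(B_i-I)(B_i+I)^{-1}.
\end{equation}
Since $(I+B_i)^{-1}=\half(I-S_i)$, equation~\eqref{eq:opt} says that $\sum_iS_i=0$.

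\subsection{The fixed-point iteration}
For a $\kappa$-bounded tuple, choose any $X_0$ with $I\preceq X_0\preceq\kappa I$, for instance $\avg A_i$, and run
\begin{equation}\label{eq:iter}
\boxed{\quad X_{k+1}=\Gc(X_k),\qquad \Gc(X):=\bigl[\,2\avg\,(X+A_i)^{-1}\bigr]^{-1}.\quad}
\end{equation}
The parallel sum is jointly monotone and concave~\cite[Ch.~4]{bhatia}, so $\Gc$ is monotone and concave in $(X,A_1,\dots,A_m)$. It maps the order interval $[I,\kappa I]$ to itself, and by Brouwer's theorem $M$ lies in that interval. The factor $\sqrt\kappa$ comes from the next estimate.

\begin{lemma}\label{lem:gap}
Suppose that $0\prec Y\preceq B_i\preceq\kappa Y$ and $\avg(I+B_i)^{-1}=\half I$. Let $h_t(b)=b/((1+b)(t+b))$. Then for $1\le t\le\kappa$,
\[
\avg h_t(B_i)\succeq\frac{I}{8\sqrt{\kappa t}}.
\]
\end{lemma}
\begin{proof}
Let $v$ be a unit vector and $y=v^*Yv$. The vectors $u_i=(I+B_i)^{-1}v$ and $z_i=B_iu_i$ both have average $v/2$. The scalar inequalities $h_t(b)\ge b/(t(1+b)^2)$ and $h_t(b)\ge b^2/((1+b)^2(t+b))$ give
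\[
v^*h_t(B_i)v\ge t^{-1}u_i^*Yu_i,\qquad v^*h_t(B_i)v\ge z_i^*(tI+\kappa Y)^{-1}z_i.
\]
Averaging and using Jensen's inequality, we obtain
\[
\avg v^*h_t(B_i)v\ge\tfrac14\max\{y/t,\ 1/(t+\kappa y)\}.
\]
If $y\ge\sqrt{t/\kappa}$, use the first term. Otherwise $t+\kappa y\le2\sqrt{\kappa t}$, and the second term suffices.
\end{proof}

The matrices~\eqref{eq:cayley} satisfy the hypotheses with $Y=M^{-1}$. Since $I-S_i^2=4h_1(B_i)$, we have
\begin{equation}\label{eq:D}
I-\avg S_i^2\succeq\frac{I}{2\sqrt\kappa}.
\end{equation}

\begin{theorem}[Convergence]\label{thm:conv}
For a $\kappa$-bounded tuple and $I\preceq X_0\preceq\kappa I$, the Thompson distance $r_k=\norm{\log(M^{-1/2}X_kM^{-1/2})}$ satisfies $\tanh(r_k/4)\le e^{-k/(5\sqrt\kappa)}$.
\end{theorem}
\begin{proof}
By congruence, replace $A_i$ by $B_i$ and $M$ by $I$. Let $t=e^{r_k}\le\kappa$, and put
\[
y=\frac{t-1}{4\sqrt{\kappa t}}=\frac{\sinh(r_k/2)}{2\sqrt\kappa}\le\frac14.
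\]
We use the identities $t/(t+b)=1/(1+b)+(t-1)h_t(b)$ and $h_{1/t}(b)=t\,h_t(1/b)$. Lemma~\ref{lem:gap} applies to both $(B_i)$ and $(B_i^{-1})$, and gives
\begin{align*}
\Gc(tI)^{-1}&=t^{-1}\bigl[I+2(t-1)\avg h_t(B_i)\bigr]\succeq t^{-1}(1+y)I,\\
\Gc(t^{-1}I)^{-1}&=t\bigl[I-2(t-1)\avg h_t(B_i^{-1})\bigr]\preceq t(1+y)^{-1}I.
\end{align*}
By monotonicity, $r_{k+1}\le r_k-\log(1+y)\le r_k-\frac45y$. The function $\log\tanh(r/4)$ is increasing and concave, with derivative $1/(2\sinh(r/2))$. Unless the iteration has already reached $M$, this function therefore drops by at least $1/(5\sqrt\kappa)$ in each step.
\end{proof}

If $\tanh(r_k/4)\le\eps/8$, then $e^{r_k}-1\le\eps$. This proves Theorem~\ref{thm:main}(i).

\medskip
\noindent\emph{Remark 1:} As a limit of concave functions, $M$ is jointly concave in $A$. In the coordinates~\eqref{eq:cayley}, the derivative of $X-\Gc(X)$ at the solution is $E\mapsto\half(E-\avg S_iES_i)$. This is invertible by~\eqref{eq:D}, so $M$ is also smooth.

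\begin{example}\label{eg}
Real traceless $2\times2$ reflections correspond to unit vectors in the plane. Hence for every $m\ge2$ there are $m$ such reflections $Z_i$ with sum zero. Let $A_i=\half(\kappa+1)I+\half(\kappa-1)Z_i$, so that $M=\sqrt\kappa\,I$. From $X_0=\avg A_i$ the iterates are scalar, $X_k=x_kI$, and
\[
\frac1{x_{k+1}}=\frac1{x_k+1}+\frac1{x_k+\kappa}\le\frac1{x_k}+\frac1\kappa.
\]
Thus $x_k\ge\kappa/(k+2)$, and the iteration needs order $\sqrt\kappa$ steps for every $m\ge2$.
\end{example}

\section{Five or more matrices}
We show that the action of a short program on one vector is determined by a small part of the input. We then construct a barycenter that depends on a much larger part.

\begin{lemma}\label{lem:see}
Let a program of length $s$ be defined at a Hermitian tuple $A$, and let $v$ be a vector. There is a subspace $W$ of dimension at most $3^s$ with the following property. If the program is defined at a Hermitian tuple $A'$, and $A_i'=A_i$ on $W$ for all $i$, then $X(A')v=X(A)v$ for every available matrix $X$.
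\end{lemma}
\begin{proof}
For $s=0$ take the span of $v$. Suppose that subspaces $W(u)$ have been found for all vectors $u$ and the first $s-1$ operations. Write primes for values at $A'$.

If the last operation forms $UV$, take $W(v)+W(Vv)+W(U^*v)$. Then $U'V'v=U'Vv=UVv$, and likewise $(U'V')^*v=(UV)^*v$.

If it forms $U^{-1}$, take $W(v)+W(U^{-1}v)+W(U^{-*}v)$. Then $U'U^{-1}v=v$, so $(U')^{-1}v=U^{-1}v$, and likewise for the adjoint. Linear combinations preserve these equalities.
\end{proof}

\begin{lemma}\label{lem:refl}
Let $m\ge5$. There is $\gamma=\gamma(m)>0$ such that for every integer $r\ge1$ there are reflections $Z_1,\dots,Z_m$ of dimension $n\le4\cdot3^r$, with sum zero, and a unit vector $v$ for which
\[
\norm{\Lc^k(vv^*)}_F\le e^{-\gamma r}\quad(k\ge r),\qquad\text{where}\quad\Lc(E):=\half(E+\avg Z_iEZ_i).
\]
\end{lemma}
\begin{proof}
Let $Y_0,Y_1,Y_2$ be real traceless $2\times2$ reflections with sum zero. The matrices $Y_1,Y_2$ generate the full $2\times2$ matrix algebra. For $j=1,2$, let $f_j$ be a partial isometry from the negative eigenspace of $Y_j$ onto the positive one. Given unitaries $U_1,U_2$, put $J_j=f_j\otimes U_j+f_j^*\otimes U_j^*$. This is a reflection that anticommutes with $Y_j\otimes I$. Hence
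\[
Y_0\otimes I,\qquad \half Y_1\otimes I\pm\tfrac{\sqrt3}2J_1,\qquad \half Y_2\otimes I\pm\tfrac{\sqrt3}2J_2
\]
are five reflections with sum zero. For $m>5$, split $Y_0$ into a sum of $m-4$ real traceless reflections.

First let $U_1,U_2$ be the generators of the free group $F_2$, acting on $\ell^2(F_2)$. Let $E$ be a Hilbert--Schmidt operator on $\mathbb C^2\otimes\ell^2(F_2)$, and put $d^2=\avg\norm{[Z_i,E]}_F^2$. The operators $Y_j\otimes I$ and $J_j$ are linear combinations of the $Z_i$, and
\[
I\otimes U_j=(f_j^*\otimes I)J_j+J_j(f_j^*\otimes I).
\]
So $I\otimes U_j$ is a fixed polynomial in the $Z_i$, and $\norm{[I\otimes U_j,E]}_F\le Cd$.

Conjugation on Hilbert--Schmidt operators is a multiple of the regular representation of $F_2$. In that representation the sum of the generators and their inverses has norm $2\sqrt3$, by Kesten's theorem~\cite{kesten}. Therefore
\[
(4-2\sqrt3)\norm E_F^2\le\sum_{j=1}^2\norm{[I\otimes U_j,E]}_F^2\le Cd^2.
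\]
On the Hilbert--Schmidt space, $\Lc$ is self-adjoint and nonnegative, and $\langle E,E-\Lc(E)\rangle=d^2/4$. Its norm there is thus at most $e^{-\gamma}$ for some $\gamma>0$.

Let $v$ be a unit vector supported at the identity of $F_2$. Restrict $U_1,U_2$ to partial bijections of the ball of radius $r$, and extend these to permutations of the ball, which has $2\cdot3^r-1$ elements. A product of at most $r$ reflections acts on $v$ in this finite model as it did before. Hence $\norm{\Lc^r(vv^*)}_F\le e^{-\gamma r}$ in the finite model. Further applications of $\Lc$ do not increase the Frobenius norm.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $m\ge5$, $\kappa\ge16$ and $0<\eps\le1/16$. Let $s\ge0$ be an integer with $s+1\le c\sqrt\kappa\log(1/\eps)$, where $c=c(m)>0$ is small enough. Then there is $n\le e^{C(s+1)}$ and a finite direct sum of $\kappa$-bounded tuples of dimension $n$ on which no program of length at most $s$ is $\eps$-accurate.
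\end{theorem}
\begin{proof}
\emph{Step 1: the central tuple.} Choose $r\le C(s+1)$ with $3^{s/2}e^{-\gamma r}\le\half$, and take $Z_i,v,n$ from Lemma~\ref{lem:refl}. Put
\[
\beta=\frac{\sqrt\kappa}2,\qquad\theta=\frac{\beta-1}{\beta+1},\qquad B_i=(I+\theta Z_i)(I-\theta Z_i)^{-1}.
\]
The eigenvalues of $B_i$ are $\beta^{\pm1}$, and $M(B)=I$. Let $\Uc$ be the open set of $n\times n$ Hermitian tuples with spectra in $(\frac23\kappa^{-1/2},\frac23\kappa^{1/2})$. Rescaling is free, so we may work in $\Uc$. Write $g(A)=v^*M(A)v$.

\emph{Step 2: a perturbation that vanishes on a given subspace.} Let $\dim W\le3^s$. Let $Q_i$ be the orthogonal projection onto $(B_i^{1/2}W)^\perp$, and put $P_i=B_i^{1/2}Q_iB_i^{1/2}$. Then $P_i$ vanishes on $W$, and $B-\half P\in\Uc$.

Let $E$ be the derivative of $M$ at $B$ in the direction $P$. Differentiate~\eqref{eq:opt}, using $\sum Z_i=0$ and $(I-\theta Z_i)B_i^{1/2}=\sqrt{1-\theta^2}\,I$. This gives
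\[
E-\theta^2\avg Z_iEZ_i=(1-\theta^2)\bar Q,\qquad\bar Q:=\avg Q_i.
\]
With $q=2\theta^2/(1+\theta^2)$, the solution is $E=(1-q)\sum_{k\ge0}q^k\Lc^k(\bar Q)$. Every term is positive semidefinite. Since $\norm{I-\bar Q}_F\le3^{s/2}$, for $k\ge r$ we have
\[
v^*\Lc^k(\bar Q)v=1-\tr\bigl[\Lc^k(vv^*)(I-\bar Q)\bigr]\ge\half.
\]
Thus $v^*Ev\ge q^r/2$, and concavity of $M$ yields $g(B-\half P)\le1-q^r/4$.

Now $q\ge1/5$ and $1-q\le4/\sqrt\kappa$, so $\log(1/q)\le20/\sqrt\kappa$. For small $c$ it follows that $q^r\ge\eps^{1/5}>8\eps$. Consequently
\begin{equation}\label{eq:sep}
g(A)-g(A-\half P)>\eps\bigl(g(A)+g(A-\half P)\bigr)
\end{equation}
holds at $A=B$. The tuples $P=P(W)$ form a compact set. Hence there is a neighborhood of $B$ on which $A-\half P\in\Uc$ and~\eqref{eq:sep} holds, for all $W$ simultaneously.

\emph{Step 3: one input for all programs.} Take a dense sequence in $\Uc$. Programs and barycenters act blockwise on direct sums. If the theorem were false, then for each $k$ some program $\Pi_k$ of length at most $s$ would be $\eps$-accurate on the first $k$ tuples of the sequence.

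Write $v^*\Pi_k(A)v=f_k(A)/h_k(A)$, with $f_k,h_k$ polynomials in the real coordinates of $A$. Their degrees are bounded in terms of $m,n,s$. Normalize the joint coefficient vector to have norm one, and pass to a subsequence that converges to $(f,h)\ne(0,0)$. By density,
\begin{equation}\label{eq:limit}
|f-gh|\le\eps g|h|\quad\text{on }\Uc.
\end{equation}
In particular $h\ne0$. By Baire's theorem we can choose $A$ in the neighborhood from Step~2 so that $h(A)\ne0$ and every $\Pi_k$ is defined at $A$.

Let $W_k$ be the subspace that Lemma~\ref{lem:see} gives for $\Pi_k,A,v$. After passing to a subsequence, the $W_k$ have equal dimension and converge to some $W$. Let $V_k$ and $V$ be the real vector spaces of Hermitian tuples that vanish on $W_k$ and $W$; then $V_k\to V$.

By Lemma~\ref{lem:see}, the polynomial $h_k(A)f_k-f_k(A)h_k$ vanishes near $A$ on $A+V_k$, and hence on all of $A+V_k$. In the limit, $f=\zeta h$ on $A+V$, where $\zeta=f(A)/h(A)$. Since $h(A)\neq0$, the polynomial $h$ is nonzero on a dense subset of $A+V$. So~\eqref{eq:limit} gives $|\zeta-g|\le\eps g$ throughout $(A+V)\cap\Uc$. Applied at $A$ and at $A-\half P(W)$, this contradicts~\eqref{eq:sep}.
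\end{proof}

This proves Theorem~\ref{thm:main}(ii).

\medskip
\noindent\emph{Remark 2:} Suppose that a single operation may also form $p(U)q(U)^{-1}$, for scalar polynomials of degree at most $d$. In Lemma~\ref{lem:see}, use $v$, the vectors $U^jq(U)^{-1}v$ for $j<d$, and their analogues for the adjoint. The factor $3$ becomes $2d+1$, and the lower bound loses only a factor $\log(2d+1)$. This covers Riemannian methods whose square roots, logarithms and exponentials are evaluated by rational approximants of degree at most $d$.

\section{Three and four matrices}
For the upper bounds it is enough to treat the linearized problem. Call Hermitian contractions $S_1,\dots,S_m$ \emph{$\delta$-admissible} if
\[
\sum_iS_i=0,\qquad D:=I-\avg S_i^2\succeq\delta I.
\]
Put $\Tc(E)=\avg S_iES_i$ and $\Hc=\id-\Tc$. Then $\norm\Tc\le1-\delta$ and $\norm{\Hc^{-1}}\le1/\delta$. A \emph{$\delta$-preconditioner} is a program with inputs $S_1,\dots,S_m,E$ whose output $\Pc(E)$ is linear in $E$ and satisfies
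\[
\norm{\id-\Pc\Hc}\le\tfrac14
\]
for all $\delta$-admissible tuples of all dimensions.

\begin{prop}\label{prop:red}
Let $\kappa\ge16$, $0<\eps\le1/16$ and $\delta=1/(4\sqrt\kappa)$. If there is a $\delta$-preconditioner of length at most $\tau$, where $\tau\ge\log\kappa$, then $N_m(\kappa,\eps)=O(\tau(\log^4\kappa+\log(1/\eps)))$.
\end{prop}
\begin{proof}
See the appendix. The argument is by continuation along a path of tuples.
\end{proof}

Parts (iii) and (iv) of Theorem~\ref{thm:main} follow from this proposition and the next two theorems.

\subsection{Algorithm for three matrices}
We use Smith's doubling identity~\cite{smith}. If $\Phi(E)=KEK^*$, then
\begin{equation}\label{eq:smith}
\sum_{j<2^p}\Phi^j=\prod_{l<p}\bigl(\id+\Phi^{2^l}\bigr),
\end{equation}
and repeated squaring of $K$ applies this sum in $O(p)$ operations.

\begin{theorem}\label{thm:three}
For $m=3$ and $0<\delta\le\half$ there is a $\delta$-preconditioner of length $O(\log(1/\delta))$.
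\end{theorem}
\begin{proof}
Let $\omega=e^{2\pi i/3}$ and $T=\frac13\sum_j\omega^{-j}S_j$. Then $S_j=\omega^jT+\omega^{-j}T^*$, so
\[
\Tc=\alpha+\beta,\qquad\alpha(E)=TET^*,\quad\beta(E)=T^*ET.
\]
Also $T^2=-\frac13\sum_j\omega^{-2j}(I-S_j^2)$. Each $I-S_j^2$ is positive semidefinite, so Cauchy--Schwarz gives $|u^*T^2v|^2\le(u^*Du)(v^*Dv)$. As $D\preceq I$, this implies
\begin{equation}\label{eq:repeat}
\alpha^2(I)\preceq D,\qquad\beta^2(I)\preceq D.
\end{equation}

From the Neumann series of $\Hc^{-1}$ we keep only the alternating words. Let $w_k^+=\alpha\beta\alpha\cdots$ and $w_k^-=\beta\alpha\beta\cdots$, each with $k$ factors, and let $w_0^\pm=\id$. Let $L$ be a power of two in $[2/\delta,4/\delta]$, and put
\[
\Pc_0=\id+\sum_{k=1}^L(w_k^++w_k^-).
\]
We have $\sum_{k=1}^Lw_k^+=\sum_{j<L/2}(\alpha\beta)^j(\alpha+\alpha\beta)$, and similarly for $w_k^-$. By~\eqref{eq:smith}, $\Pc_0$ costs $O(\log L)$ operations.

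Let $\ell_k^\pm$ be the last factor of $w_k^\pm$. Multiplying out gives
\[
\id-\Pc_0\Hc=w_{L+1}^++w_{L+1}^-+\sum_\pm\sum_{k=1}^Lw_{k-1}^\pm(\ell_k^\pm)^2,
\]
which is completely positive. Evaluate it at $I$. The first two terms contribute at most $\Tc^{L+1}(I)\preceq\frac14I$. By~\eqref{eq:repeat}, the rest contributes at most $2\Pc_0(D)$. Since $\Hc(I)=D$, we get
\[
I-\Pc_0(D)\preceq\tfrac14I+2\Pc_0(D).
\]
Hence $\Pc_0(D)\succeq\frac14I$ and $\norm{\id-\Pc_0\Hc}\le\frac34$. The map $\Pc=\sum_{k<5}(\id-\Pc_0\Hc)^k\Pc_0$ has error at most $(3/4)^5<\frac14$.
\end{proof}

\subsection{Algorithm for four matrices}
Four Hermitian matrices with sum zero can be written as
\[
S_1=a_1+a_2+a_3,\quad S_2=a_1-a_2-a_3,\quad S_3=-a_1+a_2-a_3,\quad S_4=-a_1-a_2+a_3.
\]
Then $\Tc(E)=\sum_ja_jEa_j$. The anticommutator $a_1a_2+a_2a_1=\frac14(S_1^2-S_2^2-S_3^2+S_4^2)$ lies between $-D$ and $D$, and so do the other two.

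Put $x_j=\sigma_j\otimes a_j$, where the $\sigma_j$ are the Pauli matrices. This turns anticommutators into commutators: for instance, $[x_1,x_2]=i\sigma_3\otimes(a_1a_2+a_2a_1)$. Moreover, $\sum_jx_j(I\otimes E)x_j=I\otimes\Tc(E)$. It therefore suffices to precondition the doubled problem and read off a diagonal block. A product of doubled matrices costs eight operations, and we shall invert only matrices of the form $I\otimes E$. From now on we write
\begin{equation}\label{eq:x}
\Tc(E)=\sum_{j=1}^3x_jEx_j,\qquad D=I-\sum_{j=1}^3x_j^2\succeq\delta I,\qquad\norm{[x_j,x_l]u}\le\norm{D^{1/2}u}\ \text{ for all }u.
\end{equation}

For an integer $L$, let
\[
\Ac=e^{-L\Hc}=\sum_{k\ge0}\pi_k\Tc^k,\qquad\pi_k=e^{-L}\frac{L^k}{k!},\qquad\Delta=I-\Ac(I).
\]
Applying $\Ac$ directly takes order $L$ operations. On vectors where $\Delta$ is small the $x_j$ nearly commute, and there is a shortcut.

\begin{lemma}\label{lem:short}
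Assume~\eqref{eq:x}, and let $L$ exceed an absolute constant. There is a linear map $\Bc$ that can be applied in $O(L^{2/3})$ operations, after $O(L^3)$ operations of preprocessing, with the following property. If $\norm u,\norm v\le1$ and $u^*\Delta u,\,v^*\Delta v\le\eta$, then
\[
|u^*(\Ac-\Bc)(E)v|\le\bigl(C/L+L^C\eta^{1/16}\bigr)\norm E.
\]
The coefficients of the program depend only on $L$.
\end{lemma}
\begin{proof}
See the appendix.
\end{proof}

\begin{theorem}\label{thm:four}
For $m=4$ and $0<\delta\le\half$ there is a $\delta$-preconditioner of length $O(\delta^{-1+c})$, where $c>0$ is absolute.
\end{theorem}
\begin{proof}
We may assume that $\delta$ is small, since otherwise the Neumann series suffices. Let $L=\lfloor\delta^{-c_0}\rfloor$ for a small constant $c_0>0$, and put $\Lambda=2L^{-4/3}/\delta$. Note that $I\succeq\Delta\succeq(1-e^{-L\delta})I\succeq\half L\delta I$.

We add damping that suppresses the vectors on which the shortcut is inaccurate. Define
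\[
\mathcal D(E)=\tfrac\Lambda2(\Delta E+E\Delta),\qquad\Qc=\id-\Ac+\mathcal D,\qquad\Rc=(\id+\mathcal D)^{-1}.
\]
Below, ``accurately'' means with error $\delta^p$ for a large constant $p$. Truncated series apply $\Ac$ and $\int_0^Le^{-t\Hc}\,dt$ accurately, and compute $\Delta$ accurately, in $O(L)$ operations.

The map $\Rc$ solves $FY+YF=E$, where $F=\half(I+\Lambda\Delta)$. With $K=(F-I)(F+I)^{-1}$, this equation reads
\[
Y-KYK=2(F+I)^{-1}E(F+I)^{-1}.
\]
By~\eqref{eq:smith}, $\Rc$ is applied accurately in $O(\log(1/\delta))$ operations.

\emph{Step 1: solving the damped equation.} We have $\Rc(E)=\int_0^\infty e^{-t}K_tEK_t\,dt$ with $K_t=e^{-t\Lambda\Delta/2}$. Hence $\norm\Rc\le(1+L^{-1/3})^{-1}$. Also $K_t\Delta K_t\preceq(t\Lambda)^{-1}I$, so Lemma~\ref{lem:short} gives
\[
\norm{\Rc(\Ac-\Bc)}\le\int_0^\infty e^{-t}\bigl(C/L+L^C(t\Lambda)^{-1/16}\bigr)dt=O(1/L),
\]
provided that $c_0$ is small. Since $\norm\Ac\le1$, it follows that $\norm{\Rc\Bc}\le1-\frac13L^{-1/3}$.

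Let $k_1=\lceil6L^{1/3}\rceil$ and $\Nc=\sum_{k<k_1}(\Rc\Bc)^k$. Applying $\Nc$ costs $O(L)$ operations, and
\[
\id-\Nc(\id-\Rc\Ac)=(\Rc\Bc)^{k_1}+\Nc\Rc(\Ac-\Bc)
\]
has norm at most $e^{-2}+O(L^{-2/3})\le\half$. Iterative refinement therefore applies $\Qc^{-1}=(\id-\Rc\Ac)^{-1}\Rc$ accurately in $O(L\log(1/\delta))$ operations.

\emph{Step 2: removing the damping.} Let $\Kc=\Qc^{-1}\mathcal D=\id-\Qc^{-1}(\id-\Ac)$. This map need not be positive, so we bound its powers through its resolvent. For complex $z$ with $|z|\le1+1/(2\Lambda)$, put $\Qc_z=\Qc-z\mathcal D$ and $F_z=\half(I+(1-z)\Lambda\Delta)$. Then
\[
-\Qc_z(E)=\Ac(E)-F_zE-EF_z.
\]
This is the action on the $(1,2)$ block of the map
\[
Y\mapsto(\id_2\otimes\Ac)(Y)-\hat FY-Y\hat F^*,\qquad\hat F=\operatorname{diag}(F_z,F_z^*).
\]
By the Lie product formula, the latter map generates a completely positive semigroup. It sends the identity to two copies of $-(1+(1-\re z)\Lambda)\Delta\preceq-\frac14L\delta I$. Therefore $\norm{e^{-t\Qc_z}}\le e^{-tL\delta/4}$, and
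\[
\norm{(\id-z\Kc)^{-1}}=\norm{\Qc_z^{-1}\Qc}\le\frac{4(2+\Lambda)}{L\delta}\le\delta^{-2}.
\]
Cauchy's estimate gives $\norm{\Kc^k}\le\delta^{-2}(1+1/(2\Lambda))^{-k}$. So $\norm{\Kc^{k_2}}\le\frac18$ for some $k_2=O(\Lambda\log(1/\delta))$. The map
\[
\Pc_0=\Bigl(\sum_{k<k_2}\Kc^k\Bigr)\Qc^{-1}\int_0^Le^{-t\Hc}\,dt
\]
satisfies $\id-\Pc_0\Hc=\Kc^{k_2}$.

\emph{Step 3: accuracy and cost.} If $\norm{\Kc'-\Kc}\le\nu$, then $\norm{(\Kc')^k-\Kc^k}\le\delta^{-2}((1+\delta^{-2}\nu)^k-1)$. All other norms and iteration counts above are bounded by fixed powers of $1/\delta$. For large enough $p$, the accurate implementations thus give a linear map $\Pc$ with $\norm{\Pc-\Pc_0}\le\frac1{16}$, and so $\norm{\id-\Pc\Hc}\le\frac14$. The total length is
\[
O\bigl(L^3+\Lambda L\log^2(1/\delta)\bigr)=O\bigl(L^3+\delta^{-1}L^{-1/3}\log^2(1/\delta)\bigr)=O(\delta^{-1+c}).\qedhere
\]
\end{proof}

\section{Conclusions}
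We compared the first-order iteration for the S-divergence barycenter with all dimension-free programs of matrix arithmetic. It can be beaten by an unbounded factor for two, three and four matrices, and it has optimal order for every fixed $m\ge5$.

The faster methods are complexity results in exact arithmetic, and we have not tested them numerically. The saving in the exponent for four matrices is very small. We do not know the true order of $N_4$, and in particular whether it is polylogarithmic in $\kappa$.

{\small
\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}
\bibitem{ando} T.~Ando. Fixed points of certain maps on positive semidefinite operators. In \emph{Functional Analysis and Approximation}, pages 29--38. Birkh\"auser, 1981.
\bibitem{bhatia} R.~Bhatia. \emph{Positive Definite Matrices}. Princeton University Press, 2007.
\bibitem{chebbi} Z.~Chebbi and M.~Moakher. Means of Hermitian positive-definite matrices based on the log-determinant $\alpha$-divergence function. \emph{Linear Algebra Appl.}, 436, 2012.
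\bibitem{cherian} A.~Cherian, S.~Sra, A.~Banerjee, and N.~Papanikolopoulos. Jensen--Bregman LogDet divergence with application to efficient similarity search for covariance matrices. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 35, 2013.
\bibitem{cris} C.~Criscitiello and N.~Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. In \emph{COLT}, 2022.
\bibitem{gp} I.~M. Gelfand and V.~A. Ponomarev. Problems of linear algebra and classification of quadruples of subspaces in a finite-dimensional vector space. In \emph{Hilbert Space Operators and Operator Algebras}. North-Holland, 1972.
\bibitem{hamilton} L.~Hamilton and A.~Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. In \emph{NeurIPS}, 2021.
\bibitem{higham} N.~J. Higham. \emph{Functions of Matrices: Theory and Computation}. SIAM, 2008.
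\bibitem{hw} P.~Hrube\v{s} and A.~Wigderson. Non-commutative arithmetic circuits with division. \emph{Theory of Computing}, 11, 2015.
\bibitem{iannazzo} B.~Iannazzo. The geometric mean of two matrices from a computational viewpoint. arXiv:1201.0101, 2011.
\bibitem{kesten} H.~Kesten. Symmetric random walks on groups. \emph{Trans. Amer. Math. Soc.}, 92, 1959.
\bibitem{krs} S.~A. Kruglyak, V.~I. Rabanovich, and Yu.~S. Samoilenko. On sums of projections. \emph{Funct. Anal. Appl.}, 36, 2002.
\bibitem{ny} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{nisan} N.~Nisan. Lower bounds for non-commutative computation. In \emph{STOC}, 1991.
\bibitem{raz} R.~Raz. Polynomial lower bounds for arithmetic circuits over non-commutative rings. arXiv:2604.22006, 2026.
\bibitem{shastri} P.~Shastri and S.~V. Willumsgaard. A quadratic lower bound for noncommutative circuits. arXiv:2604.20575, 2026.
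\bibitem{smith} R.~A. Smith. Matrix equation $XA+BX=C$. \emph{SIAM J. Appl. Math.}, 16, 1968.
\bibitem{sra} S.~Sra. On the matrix square root via geometric optimization. arXiv:1507.08366, 2015.
\bibitem{ssdiv} S.~Sra. Positive definite matrices and the S-divergence. \emph{Proc. Amer. Math. Soc.}, 144, 2016.
\bibitem{sraHo} S.~Sra and R.~Hosseini. Conic geometric optimization on the manifold of positive definite matrices. \emph{SIAM J. Optim.}, 25, 2015.
\bibitem{weber} M.~Weber and S.~Sra. On a class of geodesically convex optimization problems solved via Euclidean MM methods. arXiv:2206.11426, 2022.
\end{thebibliography}
}

\appendix
\section{Technical details}

\begin{proof}[Proof of Proposition~\ref{prop:red}]
\emph{Step 1: local refinement.} We claim that there is a constant $a$ with the following property. Given a $\kappa$-bounded tuple and a matrix $X$ with $\norm{X-M}\le\kappa^{-a}$, one can compute $M$ to absolute error $\eta\le\half$ in $O(\tau\log(1/\eta))$ operations. In this step the exponents $C$ do not depend on $a$.

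Replace $X$ by its Hermitian part. Starting from $I$, run $O(\log\kappa)$ steps of $R\gets\half(R+R^{-1}X)$. This gives a Hermitian $R$ within $\kappa^{-a}$ of $X^{1/2}$, and hence within $\kappa^{C-a}$ of $M^{1/2}$. Put
\[
\hat B_i=R^{-1}A_iR^{-1},\qquad\hat S_i=(\hat B_i-I)(\hat B_i+I)^{-1},\qquad S_i'=\hat S_i-\tfrac1m\textstyle\sum_j\hat S_j.
\]
The $S_i'$ are Hermitian, sum to zero, and are within $\kappa^{C-a}$ of the matrices $S_i$ in~\eqref{eq:cayley}. The latter satisfy $\norm{S_i}\le(\kappa-1)/(\kappa+1)$ and~\eqref{eq:D}. For large $a$, the $S_i'$ are therefore $\delta$-admissible. Let $\Hc$ and $\Pc$ be the corresponding maps; then $\norm\Pc\le2/\delta$.

Let $\hat\Gc$ be the map~\eqref{eq:iter} for the tuple $\hat B$. Its fixed point $R^{-1}MR^{-1}$ is within $\kappa^{C-a}$ of $I$. On the complex ball $\norm{Y-I}\le\kappa^{-a/2}$, the resolvent identity shows that the derivative of $Y-\hat\Gc(Y)$ is within $\kappa^{C-a/2}$ of $\half\Hc$. For large $a$, the map
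\[
Y\mapsto Y-2\Pc\bigl(Y-\hat\Gc(Y)\bigr)
\]
thus has derivative of norm at most $\half$ on this ball, and it fixes $R^{-1}MR^{-1}$. Its iterates from $I$ stay in the ball and halve the error at each step. This proves the claim.

\emph{Step 2: an analytic path.} Put $A_i(z)=I+z(A_i-I)$. For $0<t\le1$ the tuple $A(t)$ is $\kappa$-bounded; call its barycenter $M(t)$. Matrices with positive definite Hermitian part are closed under sums and inverses. Hence the iterates $X_k(z)$ of~\eqref{eq:iter} from $X_0=I$ are holomorphic on $\re z>0$, with positive definite Hermitian part.

For a unit vector $v$, the function $v^*X_k(z)v$ maps the disc $|z-t|<t$ into the right half-plane. Its value at $t$ is real and at most $\kappa$. By the Schwarz lemma, its modulus is at most $3\kappa$ on $|z-t|\le t/2$, so $\norm{X_k(z)}\le6\kappa$ there. The same argument gives local boundedness on the whole disc. By Theorem~\ref{thm:conv} and Vitali's theorem, $M$ extends holomorphically, with
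\begin{equation}\label{eq:holo}
\norm{M(z)}\le6\kappa\qquad(|z-t|\le t/2).
\end{equation}

\emph{Step 3: continuation.} Suppose we know $M(t)$ to error $\half\kappa^{-a}$. This holds for $t=\kappa^{-a-2}$, with approximation $I$. We compute $M(t')$ to the same error, where $t'=\min\{1,9t/8\}$.

Choose $K=O(\log\kappa)$ with $8\kappa\,3^{-K}\le\frac14\kappa^{-a}$. Put $h=\kappa^{-a-3}/K$ and $t_j=t(1-jh)$ for $0\le j<K$. By~\eqref{eq:holo} and Cauchy's estimate,
\[
\norm{M(t_j)-M(t)}\le24\kappa Kh\le\half\kappa^{-a}.
\]
So Step~1 applies at every node $t_j$. Use it to compute $M(t_j)$ to error $\eta=\kappa^{-a}h^K/(4K)$, for which $\log(1/\eta)=O(\log^2\kappa)$.

Now evaluate the interpolating polynomial at $t'$. This is a linear combination with fixed weights of modulus at most $h^{-K}$, so the errors at the nodes contribute at most $\frac14\kappa^{-a}$. Hermite's remainder formula on the circle $|z-t|=t/2$ bounds the interpolation error by
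\[
8\kappa\Bigl(\frac{1/8+Kh}{1/2-Kh}\Bigr)^K\le8\kappa\,3^{-K}\le\tfrac14\kappa^{-a}.
\]
One stage costs $O(\tau\log^3\kappa)$ operations, and $O(\log\kappa)$ stages reach $t=1$. A last use of Step~1 gives absolute error $\eps$, which suffices because $M\succeq I$. All coefficients depend only on $m,\kappa,\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
We may assume $\eta\le1$. For a word $w$ in $\{1,2,3\}$, let $x_w$ be the corresponding product, and let $\bar x_w$ be its average over all rearrangements of $w$. This average depends only on the vector $\alpha$ of letter counts, and we also denote it by $x^{(\alpha)}$. We have
\begin{equation}\label{eq:words}
u^*\Ac(E)v=\sum_w\pi_{|w|}\,(x_wu)^*E\,(x_wv).
\end{equation}
The estimates below are written for $v$ and hold equally for $u$.

\emph{Step 1: symmetrization.} Let $\lambda_k=\norm v^2-\sum_{|w|=k}\norm{x_wv}^2$. Then $0\le\lambda_k\le1$, and
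\[
\lambda_{l+1}-\lambda_l=\sum_{|w|=l}\norm{D^{1/2}x_wv}^2,\qquad\sum_k\pi_k\lambda_k=v^*\Delta v\le\eta.
\]
Permutations of the $k$ positions act isometrically on the family $(x_wv)_{|w|=k}$. Consider an adjacent transposition with $l$ letters to its right. By~\eqref{eq:x} and $\sum x_j^2\preceq I$, it changes the family by a vector of squared norm at most $6(\lambda_{l+1}-\lambda_l)\le6\lambda_k$. Every permutation is a product of at most $k^2/2$ such transpositions. Hence
\[
e_k^2:=\sum_{|w|=k}\norm{(x_w-\bar x_w)v}^2\le2k^4\lambda_k.
\]
Use Cauchy--Schwarz, the moments of the Poisson distribution, and $\pi_k=\pi_{k+1}(k+1)/L$. This gives
\begin{equation}\label{eq:sym}
\sum_k\pi_k(e_k^2+e_{k+1}^2)\le CL^4\eta^{1/2}.
\end{equation}

\emph{Step 2: a Gaussian representation.} We use the usual identification of symmetric tensors with Hermite polynomials. Let $\mu$ be the centered Gaussian measure on $\mathbb R^3$ with covariance $LI$. Let $\mathrm{He}_\alpha$ be the products of probabilists' Hermite polynomials, and define the smooth function
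\[
R(b)=e^{-L/2}\sum_\alpha\frac{(i\sqrt L)^{|\alpha|}}{\alpha!}\,\mathrm{He}_\alpha(b/\sqrt L)\,x^{(\alpha)}.
\]
Orthogonality gives
\begin{equation}\label{eq:gauss}
\int(Ru)^*E\,(Rv)\,d\mu=\sum_w\pi_{|w|}\,(\bar x_wu)^*E\,(\bar x_wv).
\end{equation}
Since $\mathrm{He}_p'=p\,\mathrm{He}_{p-1}$, the derivative $\partial_jR$ is the same series with $x^{(\alpha)}$ replaced by $ix^{(\alpha+\mathbf e_j)}$, where $\mathbf e_j$ is the $j$th unit vector. Also $\sum_{|w|=k}\norm{\bar x_wv}^2\le1$ for each $k$. So $Rv$ and all its partial derivatives have $L^2(\mu)$ norm at most one.

Put $g_j=(\partial_j-ix_j)Rv$. Write $\bar x_{jw}-x_j\bar x_w=(\bar x_{jw}-x_{jw})+x_j(x_w-\bar x_w)$. Then~\eqref{eq:sym} gives
\begin{equation}\label{eq:g}
\norm{g_j}_{L^2(\mu)}^2=\sum_w\pi_{|w|}\norm{(\bar x_{jw}-x_j\bar x_w)v}^2\le CL^4\eta^{1/2}.
\end{equation}

\emph{Step 3: separating the variables.} Let $\Omega$ be the ball $|b|\le10\sqrt{L\log L}$. Then $\mu(\Omega^c)\le L^{-2}$, and the density of $\mu$ is at least $L^{-C}$ within distance one of $\Omega$. On a unit ball in $\mathbb R^3$ we have Agmon's inequality $\norm f_\infty\le C\norm f_{L^2}^{1/4}\norm f_{H^2}^{3/4}$. Apply it to $y^*g_j$ for each unit vector $y$. Using~\eqref{eq:g} and the derivative bounds, we get $\norm{g_j(b)}\le L^C\eta^{1/16}$ on $\Omega$.

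Let $U(b)=e^{ib_1x_1}e^{ib_2x_2}e^{ib_3x_3}$, which is unitary. Integrate the identity $\partial_j(e^{-ib_jx_j}Rv)=e^{-ib_jx_j}g_j$ along the path $0\to(0,0,b_3)\to(0,b_2,b_3)\to b$. This yields
\begin{equation}\label{eq:path}
\norm{R(b)v-U(b)R(0)v}\le L^C\eta^{1/16}\qquad(b\in\Omega).
\end{equation}
In particular, $\norm{R(0)v}\le2+L^C\eta^{1/16}$. Taking $\eta=1$ also shows that $\norm{R(0)}\le L^C$.

We must still control $Rv$ outside $\Omega$. The $x_j$ are Hermitian, so $|\partial_j\norm{Rv}|\le\norm{g_j}$ almost everywhere. The Gaussian Poincar\'e inequality states that $\operatorname{Var}_\mu f\le L\int|\nabla f|^2d\mu$. By~\eqref{eq:g}, the function $\norm{Rv}$ is thus within $L^C\eta^{1/4}$ in $L^2(\mu)$ of its mean, which is at most one. Its $L^2$ norm on $\Omega^c$ is therefore at most $1/L+L^C\eta^{1/4}$. Together with~\eqref{eq:path}, this gives
\begin{equation}\label{eq:close}
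\norm{Rv-UR(0)v}_{L^2(\mu)}\le3/L+L^C\eta^{1/16}.
\end{equation}
By~\eqref{eq:words}--\eqref{eq:gauss}, \eqref{eq:close} and Cauchy--Schwarz, the estimate of the lemma holds for the map
\[
\Bc_0(E)=R(0)^*\Bigl(\int U(b)^*EU(b)\,d\mu(b)\Bigr)R(0).
\]

\emph{Step 4: evaluation.} It remains to approximate $\Bc_0$ within $1/L$. We have
\[
R(0)=e^{-L/2}\sum_\alpha\frac{(L/2)^{|\alpha|}}{\alpha!}\,x^{(2\alpha)},\qquad x^{(\alpha)}=\sum_{j:\,\alpha_j>0}\frac{\alpha_j}{|\alpha|}\,x_j\,x^{(\alpha-\mathbf e_j)}.
\]
As $\norm{x^{(\alpha)}}\le1$, truncation at $|\alpha|=CL$ gives error $e^{-L}$, and the recurrence takes $O(L^3)$ products.

The integral in $\Bc_0$ is the composition of the three maps $\exp(-\half L(\ad x_j)^2)$, where $(\ad x)(E)=[x,E]$. Poisson summation gives, uniformly for complex $|z|\le3$,
\[
\frac1{\sqrt{2\pi L}}\sum_{p\in\mathbb Z}e^{-p^2/(2L)}e^{-ipz}=\sum_{k\in\mathbb Z}e^{-L(z+2\pi k)^2/2}=e^{-Lz^2/2}+O(e^{-L/2}).
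\]
Since $\norm{\ad x_j}\le2$, Cauchy's estimates allow us to substitute $z=\ad x_j$, with an error of the same order in norm. Each $e^{-ip\ad x_j}$ is a unitary conjugation, so dropping the terms with $|p|>L^{2/3}$ adds an error $O(e^{-cL^{1/3}})$. The matrices $e^{ipx_j}$ that remain are computed in advance, to error $e^{-L}$, by Taylor polynomials of degree $O(L)$.

The resulting map $\Bc$ costs $O(L^{2/3})$ products. Since $\norm{R(0)}\le L^C$, it is within $1/L$ of $\Bc_0$ for large $L$.
\end{proof}

\end{document}
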